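# The Limits of Dynamic Programming for Sparse Jumps: Lower Bounds for Additive Change Point Criteria in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic programming methods, including the divide step of DCDP (Li, Wang and Rinaldo, 2023), minimize a sum of segment costs. The DCDP guarantee for the mean model assumes $s$-sparse means. We ask whether a better cost could exploit sparsity of the *jumps* alone. We consider $n$ Gaussian observations in dimension $p$ with unit noise, and one jump of size $\kappa$, in one coordinate, at time $\Delta=n/2$. We prove two lower bounds for criteria fixed in advance.

The first covers every cost that ignores the order of the observations in a segment and has polynomially bounded size and precision. Finding the exact grid point, with sufficiently small polynomial error probabilities, requires $\Delta\kappa^2\gtrsim\sqrt{s\wedge n}/\log^{3/2}n$. For $s=p$ and regular grids of polylogarithmic size, this is sharp up to logarithms.

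The second covers Gaussian likelihood with any nonnegative penalty on the segment mean. Let $s=p\ge3\log n$ and let the false alarm probability be at most $n^{-3}$. Returning one change point within $\Delta/2$ of the truth, with constant probability, then requires $\Delta\kappa^2\gtrsim\sqrt{p\log n}$, even on the full grid. This is sharp up to a constant. A CUSUM scan needs only polylogarithmic signal in both settings.

## 1 Introduction

A change in a high-dimensional time series often affects few coordinates, even when the signal itself has no simple structure. Methods based on local two-sample tests can exploit this. We study whether methods that minimize a sum of segment costs can do the same.

We observe independent vectors $X_i\sim N(\mu_i,I_p)$, $i\in[n]$, with piecewise constant means. Write $\Delta$ for the minimal spacing between change points and $\kappa$ for the Euclidean jump size. Li, Wang and Rinaldo (2023), hereafter LWR, introduced Divide and Conquer Dynamic Programming (DCDP). It minimizes a penalized sum of goodness-of-fit values over a coarse grid and then refines each estimate locally. With a Lasso fit and $s$-sparse means, their guarantee for the divide step holds with probability $1-n^{-3}$ under the condition
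$$\Delta\kappa^2\ge\mathcal B_n\,s\log(p\vee n),\qquad\mathcal B_n\to\infty. \tag{1}$$

In the minimax theory, the relevant sparsity is that of the jump. Since DCDP leaves the goodness-of-fit function free, one might hope that a better choice would replace $s$ in (1) by this smaller number. We give two obstructions, both for a jump in a single coordinate.

* **Arbitrary costs (Theorem 1).** No order-blind cost of polynomial size and precision finds the exact grid point, with sufficiently small polynomial error probabilities, below a signal of order $\sqrt{s\wedge n}/\log^{3/2}n$. The cost need not be convex or derived from a likelihood.
* **Penalized likelihoods (Theorem 2).** For $s=p\ge3\log n$ and false alarm probability $n^{-3}$, even crude localization requires a signal of order $\sqrt{p\log n}$. No assumption on precision is needed, and the grid may be coarse or full.

Proposition 4 gives the matching upper bounds. Thus, for unrestricted means, (1) can be improved from $p\log(p\vee n)$ to $\sqrt{p\log n}$, and no penalty on the segment mean improves it further.

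**Structure of the paper.** Section 2 defines the criteria. Section 3 states the results, and Section 4 discusses their limitations. The proofs are in the Appendix.

**Relevant literature.** Additive criteria underlie optimal partitioning and PELT (Killick et al., 2012). In one dimension, penalized least squares is minimax optimal or nearly so (Wang et al., 2020; Verzelen et al., 2023).

For sparse jumps in high dimensions, the established methods aggregate CUSUM statistics (Jirak, 2015; Wang and Samworth, 2018; Enikeeva and Harchaoui, 2019). Tickle et al. (2021) penalize the set of changing coordinates, but do so inside binary segmentation. Liu et al. (2021), Pilliat et al. (2023) and Xiang and Gao (2024) give minimax detection thresholds.

The closest earlier result is that of Pilliat et al. At level $n^{-3}$, their threshold is logarithmic for a jump in one coordinate, and of order $\sqrt{p\log n}+\log n$ for a dense jump. Minimax lower bounds apply to all estimators, so they cannot separate additive criteria from CUSUM methods. Our bounds show that the criteria above pay essentially the dense price for the sparsest jump. We know of no published lower bound for either of our two classes.

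Several proof ideas have precedents. The rectangle identities resemble the cut-and-paste argument for the communication complexity of $\ell_\infty$ distance (Bar-Yossef et al., 2004). Lemma B.2 is an elementary instance of the approximate independence of permutation mixtures (Han and Niles-Weed, 2024). Lemma C.1 uses Rademacher–Menshov chaining and a self-correction step in the spirit of Blum et al. (1993).

**Notation.** The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean norm. The vectors $Z,Z'$ are independent standard Gaussians in $\mathbb R^p$, the $e_j$ are the coordinate vectors, and $\Phi$ is the normal distribution function. We write $S_I=\sum_{i\in I}X_i$, $\bar X_I=S_I/|I|$, $S_t=S_{(0,t]}$, and $\operatorname{qu}_v[Y]=\min\{y:\mathbb P(Y\le y)\ge v\}$. Throughout, $0<\alpha\le e^{-4}$ and $L=\log(1/\alpha)$.

## 2 Methodology

Fix a grid $\mathcal G\subset[n-1]$ of $Q$ points, a penalty $\gamma$, and real-valued measurable costs $F(I)$, each a function of $(X_i)_{i\in I}$. Let $\widehat{\mathcal P}\subset\mathcal G$ be the set of break points of a partition of $(0,n]$ that minimizes
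$$\sum_I\{F(I)+\gamma\}. \tag{2}$$
Ties are resolved in favor of fewer break points. Ordinary dynamic programming uses $\mathcal G=[n-1]$. The divide step of DCDP uses a regular grid with about $4(n/\Delta)\log^2n$ points.

Define the gain from a split at $t$ by
$$G_t=F((0,n])-F((0,t])-F((t,n])-\gamma.$$
Our lower bounds use only two properties of the minimizer:
$$\widehat{\mathcal P}=\emptyset\ \Longrightarrow\ \max_{t\in\mathcal G}G_t\le0,\qquad\qquad\widehat{\mathcal P}=\{t\}\ \Longrightarrow\ G_t>0. \tag{3}$$

**Order-blind costs.** We call $F$ *order-blind* if $F(I)$ is unchanged by permuting the observations in $I$. Examples include minimized empirical losses of any kind, robust costs and kernel costs.

**Costs of penalized likelihood type.** These are the costs that satisfy, whenever $|I|\ge n/10$,
$$F(I)=\sum_{i\in I}\|X_i\|^2-\Psi(S_I,|I|),\qquad\Psi:\mathbb R^p\times[1,\infty)\to\mathbb R\ \text{ jointly convex}. \tag{4}$$
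The main example is
$$F(I)=\inf_{\theta\in\Theta}\Big\{\sum_{i\in I}\|X_i-\theta\|^2+\operatorname{pen}(\theta,|I|)\Big\}.$$
Here $\Theta\subset\mathbb R^p$ is any nonempty set, and $\operatorname{pen}\ge0$ is arbitrary in $\theta$ and constant or concave in the length. Indeed, $\Psi(S,m)=\sup_\theta\{2\theta^\top S-m\|\theta\|^2-\operatorname{pen}(\theta,m)\}$ is finite and convex.

LWR use the residual sum of squares at the Lasso fit with penalty $\lambda\sqrt{|I|}\|\theta\|_1$. Soft thresholding shows that this cost also has the form (4), with
$$\Psi(S,m)=\sum_j\big(S_j^2/m-\lambda^2/4\big)_+,$$
provided their cutoff for short segments is at most $n/10$.

## 3 Main Results

Both lower bounds use the same pair of distributions. The criterion may depend on all the parameters $n,p,s,\kappa,\varsigma,\alpha$.

**Assumption 1 (Test problem).** Let $n\ge20$ be even, $\Delta=n/2$, $s\le p$ and $\varsigma^2\ge s/n$. The first $s$ coordinates of $\mu$ are independent $N(0,\varsigma^2)$ variables, and the rest are zero.

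* Under $\mathbb P_0$, $\mu_i=\mu$ for all $i$.
* Under $\mathbb P_1$, draw $J$ uniformly from $[s]$ and a uniform sign $\xi$, independently. Set $\mu_i=\mu+\xi\kappa e_J/2$ for $i\le\Delta$, and $\mu_i=\mu-\xi\kappa e_J/2$ for $i>\Delta$.

All these means are $s$-sparse, so failure under these priors implies failure for some fixed $s$-sparse mean sequence.

### 3.1 Arbitrary goodness-of-fit functions

**Theorem 1.** *Suppose Assumption 1 holds, $\Delta\in\mathcal G$, and the costs are order-blind and square integrable under $\mathbb P_0$. Suppose that, for a sufficiently small $c$,*
$$1\vee\Delta\kappa^2\le c\,\frac{\sqrt{s\wedge n}}{L^{3/2}}, \tag{5}$$
*and that $\mathbb P_0(\widehat{\mathcal P}\ne\emptyset)\le\alpha$.*

**(a)** *Then $\mathbb E_1G_\Delta\le3\alpha^{1/4}(\mathbb E_0G_\Delta^2)^{1/2}$.*

**(b)** *Suppose also that the costs and $\gamma$ are integer multiples of $\delta>0$, that $\mathbb E_0G_\Delta^2\vee\mathbb E_1G_\Delta^2\le B^2$, and that $\alpha\le(\delta/8B)^4$. Then*
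$$\mathbb P_1(\widehat{\mathcal P}\ne\{\Delta\})>\alpha.$$

The proof is in Appendix B.

**Remark 1.** Suppose $B/\delta\le n^A$ for a fixed $A$. Then error probabilities $\alpha=(8n^A)^{-4}$ require $\Delta\kappa^2\gtrsim_A\sqrt{s\wedge n}/\log^{3/2}n$. This also holds when the right side of (5) is below one, because $\Delta\kappa^2<1$ gives $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)<1/4$. On a coarse grid, the event $\widehat{\mathcal P}=\{\Delta\}$ asks only for one estimate whose error is smaller than the grid spacing.

### 3.2 Penalized likelihoods

For costs of the form (4), we need no condition on precision, and we can rule out even crude localization.

**Theorem 2.** *Suppose Assumption 1 holds with $s=p\ge L$, and $F$ satisfies (4). The pair $(\Psi,\gamma)$ may be random, provided it is independent of the data and of $(\mu,J,\xi)$. Suppose $Q\le\alpha^{-1/3}$ and $\mathcal G$ meets $[n/10,n/5]$. If $\mathbb P_0(\max_{t\in\mathcal G}G_t>0)\le\alpha$, then*
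$$\mathbb P_1\big(G_t>0\text{ for some }t\in\mathcal G\cap[n/4,3n/4]\big)\le C\Big(\frac{\Delta\kappa^2}{\sqrt{pL}}\Big)^{1/2}+C\alpha^{1/100}. \tag{6}$$
*In particular, if $\mathbb P_0(\widehat{\mathcal P}\neq\emptyset)\le\alpha$, the right side of (6) bounds the probability of returning exactly one change point and placing it within $\Delta/2$ of the truth.*

The proof is in Appendix C.

**Remark 2.** Take $\alpha=n^{-3}$ and $p\ge3\log n$. For large $n$, the theorem covers both the DCDP grid and the full grid. If $\Delta\kappa^2=o(\sqrt{p\log n})$, the success probability tends to zero. The divide step then fails to supply the input assumed in LWR's analysis of the conquer step.

With only one change, subtracting the overall mean removes the baseline $\mu$ and escapes the lower bound. One additional dense change defeats this remedy.

**Corollary 3 (Centering).** *In the setting of Theorem 2, with a fixed cost, prepend $n$ observations with an independent mean $\mu^\circ\sim N(0,\varsigma_0^2I_p)$. Center the data at the mean of all $2n$ observations. Minimize (2) on a grid that contains $n$ and whose larger points are $n+\mathcal G$. Let $\varsigma_0$ be large enough, depending only on $n,p,\varsigma,\alpha$.*

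*If the output under $\mathbb P_0$ is $\{n\}$ with probability at least $1-\alpha/2$, then under $\mathbb P_1$ it has the form $\{n,n+t\}$, $t\in[n/4,3n/4]$, with probability at most $\alpha$ plus the right side of (6).*

### 3.3 Matching upper bounds

**Proposition 4.** *Suppose there is at most one change point $\eta$, that $\eta\in\mathcal G$, and that $Q\le\alpha^{-1/3}$. Let $\Delta=\eta\wedge(n-\eta)$, and let $g$ be the smallest gap in $\mathcal G\cup\{0,n\}$. With probability at least $1-\alpha$, each criterion below returns $\emptyset$ if there is no change, and otherwise behaves as stated.*

**(a)** *Let $F(I)=\sum_{i\in I}\|X_i-\bar X_I\|^2$, optionally rounded to an integer. Let $\gamma=p+6\lambda$, where $\lambda=\lceil C(\sqrt{pL}+L)\rceil$. If $\Delta\kappa^2>36\lambda$, then $\widehat{\mathcal P}=\{\hat\eta\}$ with $|\hat\eta-\eta|\le36\lambda/\kappa^2$.*

**(b)** *Let $\gamma=1$, $z=C(\sqrt{n\log(p/\alpha)}+\log(p/\alpha))$, and*
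$$F(I)=2\cdot\mathbf 1\Big\{\max_j\sum_{i\in I}(X_{ij}-\bar X_{I,j})^2>|I|+z\Big\}.$$
*If the jump is in one coordinate and $g\kappa^2>8z$, then $\widehat{\mathcal P}=\{\eta\}$.*

The proof, a standard comparison of objective values, is in Appendix D. Part (a) matches Theorem 2 up to a constant. When $s=p$ and $n/g$ is polylogarithmic, the two parts together match Theorem 1 up to logarithms in $n$ and $p$.

**Remark 3 (Comparison with CUSUM).** Let $z_0^2=2\log(2np/\alpha)$. With probability at least $1-\alpha$, every standardized coordinatewise CUSUM statistic is within $z_0$ of its mean. Under $\mathbb P_1$, given $(J,\xi)$, these means vanish outside coordinate $J$. In coordinate $J$ their magnitude is
$$\tfrac12\kappa\sqrt n\sqrt{(1-x)/(1+x)},\qquad x=|t-\Delta|/\Delta.$$
So if $\kappa\sqrt n>4z_0$, the largest absolute statistic exceeds $z_0$, and its location satisfies $x\le8z_0/(\kappa\sqrt n)$. On a grid containing $\Delta$, a signal of order $z_0^2$ therefore suffices for the task in Theorem 2, and one of order $(n/g)^2z_0^2$ suffices for the task in Theorem 1.

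**Remark 4 (The two theorems cannot be merged).** On the full grid, an arbitrary cost can encode the changing coordinate in the location of the split. Let $s=p<n/6$. For $j\in[p]$, put $F(I)=\pm\bar X_{I,j}$ when $|I|=n/2\pm j$. Put $F((0,n])=0$, and give all other lengths a prohibitively large constant cost.

The two splits at $n/2\pm j$ then compare the left and right means of coordinate $j$, one for each sign. No three permitted lengths sum to $n$. With $\gamma=C\sqrt{\log(p/\alpha)/n}$ and $\kappa\ge4\gamma$, this criterion has false alarm probability at most $\alpha$. With probability at least $1-\alpha$, it returns one change point within distance $p$ of $\Delta$. Hence Theorem 2 cannot extend to all order-blind costs.

## 4 Discussion

We have shown that, for two broad classes of additive criteria, the complexity of the baseline limits the detection of even a one-coordinate jump. This gives a reason to use statistics that compare adjacent segments directly when only the jumps are sparse.

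There are three main limitations. First, we treat only the Gaussian mean model. Lemma B.1 does not depend on the model, but the regression and graphical models would need a different concentration argument. Second, the theorems do not cover costs tuned arbitrarily on the same data, or penalties that link adjacent segments. Third, we do not know whether Theorem 1 holds for approximate localization on a coarse grid, or whether it is sharp for $s<p$ with unknown support.

# Appendix

1. Appendix A collects standard tools.
2. Appendix B proves Theorem 1.
3. Appendix C proves Theorem 2 and Corollary 3.
4. Appendix D proves Proposition 4.

## A Fundamental lemmas

We use the following classical inequalities.

* **Hoeffding (1963).** Suppose $v_1,\dots,v_m$ sum to zero and lie in an interval of length $b$. If $S$ is a uniform $i$-subset of $[m]$, then $\mathbb E\exp(\sum_{l\in S}v_l)\le e^{ib^2/8}$.
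* **Marcinkiewicz–Zygmund.** For i.i.d. centered $Y_j$ and $r\ge2$, we have $\|\sum_{j\le s}Y_j\|_{L^r}\le C\sqrt{rs}\,\|Y_1\|_{L^r}$.
* **Ehrhard (1983).** Suppose closed convex sets $A_1,A_2$ satisfy $\mathbb P(Z\in A_i)\ge\Phi(v_i)$. Then $\mathbb P(Z\in\lambda A_1+(1-\lambda)A_2)\ge\Phi(\lambda v_1+(1-\lambda)v_2)$ for $\lambda\in[0,1]$.
* **Laurent and Massart (2000).** $\mathbb P(|\chi^2_d-d|>2\sqrt{dx}+2x)\le2e^{-x}$.

**Lemma A.1 (Interpolation).** *Let $\mathcal K\subset\mathbb R^p\times\mathbb R^d$ be closed and convex. Suppose $\rho_i>0$ and $\mathbb P((w_i+\rho_iZ,z_i)\in\mathcal K)\ge\Phi(v_i)$ for $i=1,2$. If $(w,\rho,z)=\sum_i\lambda_i(w_i,\rho_i,z_i)$ is a convex combination, then*
$$\mathbb P((w+\rho Z,z)\in\mathcal K)\ge\Phi\Big(\sum_i\lambda_i\rho_iv_i/\rho\Big).$$
*In particular, $z\mapsto\operatorname{qu}_v[H(z,Z)]$ is convex for every finite jointly convex $H$ and $v\in(0,1)$.*

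*Proof.* Let $A_i=\{y:(w_i+\rho_iy,z_i)\in\mathcal K\}$. The corresponding set for $(w,\rho,z)$ contains $\sum_i(\lambda_i\rho_i/\rho)A_i$, so Ehrhard's inequality applies. For the last claim, take $\mathcal K$ to be the epigraph of $H$. ∎

**Lemma A.2 (Small perturbations).** *There is an absolute $c_0\in(0,10^{-3}]$ with the following property. Suppose $L\le p$, $\|w\|\le c_0\sqrt L$ and $|\rho-1|\le c_0\sqrt{L/p}$. Then $\mathbb P(Z\in E)\le\alpha^{0.99}$ implies $\mathbb P(w+\rho Z\in E)\le\alpha^{0.9}$.*

*Proof.* Let $R$ be the density ratio of $w+\rho Z$ to $Z$. Put $r=100$ and $b=r-(r-1)\rho^2\ge1/2$. Gaussian integration gives
$$\mathbb ER^r=(\rho^{1-r}b^{-1/2})^p\exp\{r(r-1)\|w\|^2/(2b)\}.$$
The function $\log(\rho^{1-r}b^{-1/2})$ and its derivative vanish at $\rho=1$. Hence $\log\|R\|_{L^r}\le Cc_0^2L$. Hölder's inequality bounds the probability by $\alpha^{0.98-Cc_0^2}$. ∎

## B Arbitrary goodness-of-fit functions

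Write $m=\Delta$ and $G=G_\Delta$. For $j\le s$ and $0\le i,i'\le m$, define a law $\mathbb P^j_{i,i'}$ as follows. Draw $\mu$ as in Assumption 1. Independently choose a uniform $i$-subset of the first half and a uniform $i'$-subset of the second half. The chosen observations have mean $\mu+\kappa e_j/2$, and the others have mean $\mu-\kappa e_j/2$. Thus
$$\mathbb P_1=\frac1{2s}\sum_{j\le s}\big(\mathbb P^j_{m,0}+\mathbb P^j_{0,m}\big).$$
We will express $\mathbb E_1G$ using only laws with $i$ close to $i'$. These laws resemble $\mathbb P_0$.

**Proof of Theorem 1.** Let $r$ be the even integer in $[L,L+2)$, and put $M=\lceil\sqrt{rn\kappa^2}\rceil$. For small $c$, condition (5) gives
$$M\le m,\qquad r^2m\kappa^4\le1,\qquad r\kappa^2\le\varsigma^2,\qquad M^2\sqrt{r/s}\le Cc. \tag{7}$$
Call $\mathcal D=\{(i,i'):|i-i'|\le3m/M\}$ the diagonal band.

**Step 1.** By Lemma B.2, the laws indexed by $\mathcal D$ have densities in $L^2(\mathbb P_0)$. The costs are therefore integrable under these laws.

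The law of the first half depends only on $i$, and that of the second half only on $i'$. Since $F$ is order-blind, the law of $F((0,n])$ depends only on $i+i'$. Every value of $i$, of $i'$ and of $i+i'$ occurs in $\mathcal D$. So there are finite functions $f_j,g_j,h_j$ such that, for all $i,i'$,
$$\mathbb E^j_{i,i'}G=h_j(i+i')-f_j(i)-g_j(i').$$

**Step 2.** Take the coefficients $c_{i,i'}$ from Lemma B.1, and define
$$W_j=\sum_{(i,i')\in\mathcal D}c_{i,i'}\frac{d\mathbb P^j_{i,i'}}{d\mathbb P_0},\qquad W=\frac1s\sum_{j\le s}W_j.$$
That lemma and Step 1 give the exact identity
$$\mathbb E_1G=\mathbb E_0[GW].$$

Each $W_j$ is the same function of column $j$ of the data. Under $\mathbb P_0$, the $W_j$ are therefore i.i.d. They have mean one, and $\|W_j\|_{L^r}\le CM^2$ by Lemmas B.1 and B.2. The Marcinkiewicz–Zygmund inequality and (7) give $\|W-1\|_{L^r}\le1/e$ for small $c$. Hence $\mathbb P_0(W<0)\le e^{-r}\le\alpha$ and $\|W\|_{L^4}\le2$.

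**Step 3.** We have $GW\le0$ outside the event $\{G>0\}\cup\{W<0\}$. By (3), this event has $\mathbb P_0$-probability at most $2\alpha$. Hölder's inequality gives
$$\mathbb E_1G\le2(2\alpha)^{1/4}(\mathbb E_0G^2)^{1/2},$$
which proves (a).

If (b) failed, then $G\ge\delta$ would hold with $\mathbb P_1$-probability at least $1-\alpha$. Cauchy–Schwarz would give $\mathbb E_1G\ge\delta(1-\alpha)-B\sqrt\alpha$. Together with (a), this yields $\delta(1-\alpha)\le4B\alpha^{1/4}\le\delta/2$, a contradiction. ∎

### B.1 Technical lemmas

**Lemma B.1 (Sliding rectangles).** *Let $1\le M\le m$. There are coefficients supported on $\mathcal D$, with $\sum c_{i,i'}=1$ and $\sum|c_{i,i'}|\le1+2M^2$, such that every function $A(i,i')=h(i+i')-f(i)-g(i')$ satisfies*
$$\tfrac12\{A(m,0)+A(0,m)\}=\sum c_{i,i'}A(i,i').$$

*Proof.* For a rectangle $R=[i,i+k]\times[i',i'+k']$, put
$$\square_RA=A(i+k,i'+k')-A(i+k,i')-A(i,i'+k')+A(i,i').$$
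The terms in $f$ and $g$ cancel, so this depends only on $k$, $k'$ and $l=i+i'$.

Cut $[0,m]$ into $M$ intervals of lengths $\lfloor m/M\rfloor$ or $\lceil m/M\rceil$. This cuts $[0,m]^2$ into $M^2$ rectangles, and telescoping gives
$$A(m,0)+A(0,m)=A(0,0)+A(m,m)-\sum_R\square_RA.$$
Translate each $R$ so that the coordinates of its lower left corner are $\lfloor l/2\rfloor$ and $\lceil l/2\rceil$, with the larger coordinate assigned to the shorter side. This leaves $\square_RA$ unchanged.

Since $l\le2m-k-k'$ and $|k-k'|\le1$, the translated rectangle stays in $[0,m]^2$. Its corners satisfy $|i-i'|\le\lceil m/M\rceil+1\le3m/M$. Dividing the identity by two gives the coefficients. ∎

**Lemma B.2 (Shuffled laws).** *Under (7), $\|d\mathbb P^j_{i,i'}/d\mathbb P_0\|_{L^r(\mathbb P_0)}\le C$ for every $(i,i')\in\mathcal D$.*

*Proof.* Only column $j$ matters. First consider $m$ unit-variance Gaussian observations whose mean vector is a uniform permutation of $b\mathbf 1+v$. Here $v$ sums to zero, and its entries take at most two values, which are $\kappa$ apart. Let $R$ be the density relative to $N(0,I_m)$. If $v^{(1)},\dots,v^{(r)}$ are independent permutations of $v$, Gaussian integration gives
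$$\mathbb ER^r=e^{r(r-1)mb^2/2}\;\mathbb E\exp\sum_{k<l}\langle v^{(k)},v^{(l)}\rangle.$$

Condition on $v^{(1)},\dots,v^{(l-1)}$, and let $w$ be their sum. The entries of $w$ sum to zero and lie in an interval of length $r\kappa$. Moreover, $\langle w,v^{(l)}\rangle$ is $\kappa$ times the sum of $w$ over a uniform subset of fixed size. Hoeffding's inequality bounds its conditional exponential moment by $e^{mr^2\kappa^4/8}$. Applying this for $l=r,r-1,\dots,2$, we get
$$\|R\|_{L^r}\le\exp(rmb^2/2+r^2m\kappa^4/8). \tag{8}$$

Now set $\mu'=\mu_j-\kappa/2+\kappa i/m$. Under $\mathbb P^j_{i,i'}$, subtract $\mu'$ from column $j$. The two resulting halves are independent of each other and of $\mu'$. They have the form above, with $b=0$ and $|b|\le3\kappa/M$ respectively. By (7) and the choice of $M$, the bound (8) is at most $C$ for both.

The law of $\mu'$ is $N(0,\varsigma^2)$ shifted by at most $\kappa/2$. Its density ratio has $L^r$ norm at most $e^{r\kappa^2/(8\varsigma^2)}\le e$.

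Compare the law of $(\mu',\text{column }j)$ with the $\mathbb P_0$-law of $(\mu_j,\text{column }j)$. The density ratio is a product of these three independent factors, so its $L^r$ norm is at most $C$. Integrating out the first variable cannot increase this norm. ∎

## C Penalized likelihoods

**Proof of Theorem 2.** By enlarging $C$, we may assume that $\alpha$ is below any fixed absolute constant. Put
$$a^2=c_0\sqrt{L/p},\qquad T=60\kappa\sqrt n,\qquad\varepsilon=\frac{T^2}{a^2p}\asymp\frac{\Delta\kappa^2}{\sqrt{pL}}.$$
We may likewise assume $\varepsilon\le1$.

Rescale time by $u=t/n$. Let $\mathcal U$ be the set of grid points in $[1/4,3/4]$, which we may assume is nonempty. Let $u_0\in[1/10,1/5]$ be a grid point. Replace $\Psi$ by $(z,u)\mapsto\Psi(\sqrt n\,z/2,nu)$, and define
$$X=\frac{2S_n}{\sqrt n},\qquad W_u=\frac{2(S_t-uS_n)}{\sqrt n},\qquad\sigma_u=2\sqrt{u(1-u)},$$
$$H_u(x,w)=\Psi(ux+w,u)+\Psi((1-u)x-w,1-u),\qquad h(x)=\Psi(x,1)+\gamma.$$
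Then $G_t=H_u(X,W_u)-h(X)$. The function $H$ is convex in $(x,w)$ for fixed $u$, and convex in $(w,u)$ for fixed $x$.

Under both laws, $X\sim N(0,\tau^2I_p)$ with $\tau^2=4(1+n\varsigma^2)\ge p$, and $X$ is independent of $(J,\xi,(W_u)_u)$. Under $\mathbb P_0$, $W_u$ has the law of $\sigma_uZ$. Under $\mathbb P_1$ it is shifted by a multiple of $e_J$ of length at most $\kappa\sqrt n/2=T/120$.

Given $(\Psi,\gamma)$, call $x$ *valid* if $\mathbb P(H_u(x,\sigma_uZ)>h(x))\le\alpha^{0.99}$ for every grid point $u$. By Markov's inequality, $X$ is valid except with probability $\alpha^{0.01}$. From now on we condition on $(\Psi,\gamma)$.

For valid $x$ and $u\in\mathcal U$, Lemma A.2 gives
$$\mathbb P(H_u(x,w+\rho Z)>h(x))\le\alpha^{0.9}\quad\text{if }\ \|w\|\le c_0\sqrt L/2\ \text{ and }\ |\rho/\sigma_u-1|\le a^2. \tag{9}$$
Define
$$f(x)=2\Psi(x/2,1/2),\qquad k(x)=\max_{u\in\mathcal U}\operatorname{qu}_{0.9}[H_u(x,\sigma_uZ)],\qquad d(x)=h(x)-f(x).$$
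Convexity gives $H_u(x,w)\ge f(x)$, so $f\le k$. Lemma A.1 shows that $k$ is convex.

**Step 1 (A margin at valid points).** Let $x$ be valid. The convex set $\{w:H_{u_0}(x,w)\le h(x)\}$ has centered Gaussian measure above $1/2$. It therefore contains a pair $\pm w$, and hence contains $0$. Thus
$$H_{u_0}(x,0)=H_{1-u_0}(x,0)\le h(x),$$
and $d(x)\ge0$. Since $H_{1/2}(x,0)=f(x)$, convexity in $u$ gives $H_u(x,0)\le h(x)-d(x)/6$ on $[1/4,3/4]$.

By (9), with probability at least $0.9$,
$$H_u(x,\sigma_uZ)\le\frac{H_u(x,(1+a^2)\sigma_uZ)+a^2H_u(x,0)}{1+a^2}\le h(x)-\frac{a^2d(x)}{12}.$$
Consequently,
$$k(x)\le h(x)-a^2d(x)/12. \tag{10}$$

**Step 2 (Valid points are flat).** We show that $q(x)\le2d(x)$ for valid $x$, where $q$ is defined before Lemma C.1.

Let $\Lambda$ be an affine minorant of $\Psi$ that touches it at $(x/2,1/2)$. Put $\psi=\Psi-\Lambda\ge0$ and $\ell(y)=2\Lambda(y/2,1/2)$. Then $\ell\le f$, $\ell(x)=f(x)$, and
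$$H_u(y,w)-\ell(y)=\psi(uy+w,u)+\psi((1-u)y-w,1-u). \tag{11}$$
In particular, if $H_u(x,w)\le h(x)$, then both terms in (11) are at most $d(x)$ at $y=x$.

By convexity and the symmetry of $Z$, with probability at least $1-2\alpha^{0.99}$,
$$(f-\ell)(x+2\sigma_{u_0}Z)\le\psi(u_0x+\sigma_{u_0}Z,u_0)+\psi((1-u_0)x+\sigma_{u_0}Z,1-u_0)\le2d(x).$$
Since $2\sigma_{u_0}\ge1$ and $(f-\ell)(x)=0$, the same bound holds for $(f-\ell)(x+Z)$.

Next let $u\in\mathcal U$ and $v\in\{u,1-u\}$, so that $v\le\sigma_u$. By (9),
$$\mathbb P\{\psi(v(x+aZ')+\sigma_uZ,v)>d(x)\}\le\alpha^{0.9}.$$
Outside a set of $Z'$ of probability $2Q\alpha^{0.4}\le2\alpha^{1/15}$, all these events have conditional probability at most $\alpha^{1/2}$ given $Z'$.

Now shift the first argument by $vb$, where $\|b\|\le1$. By Cauchy–Schwarz, each conditional probability is then at most $(e\alpha^{1/2})^{1/2}\le0.05$. By (11), for these $Z'$,
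$$\max_{\|b\|\le1}(k-\ell)(x+aZ'+b)\le2d(x).$$
This proves $q(x)\le2d(x)$.

**Step 3 (One inequality for all splits).** Apply Lemma C.1 with $\lambda=1/(12\varepsilon)$. Except with probability $\alpha^{0.01}+C\sqrt\varepsilon$, the point $x=X$ is valid and the second difference of $k$ along $Te_J$ is at most $a^2d(x)/6$. By (10),
$$k(x+Te_J)+k(x-Te_J)\le2h(x). \tag{12}$$

Put $w=Te_J/4$. Symmetric second differences of a convex function increase with the step length. Since $u\wedge(1-u)\ge1/4$ on $\mathcal U$, it follows that
$$H_u(x,z+w)+H_u(x,z-w)\le H_u(x+4w,z)+H_u(x-4w,z).$$
For $z=\sigma_uZ$, (12) shows that the right side is at most $2h(x)$ with probability at least $0.8$.

Define the convex function $\Gamma_u(y)=\operatorname{qu}_{0.4}[H_u(x,y+\sigma_uZ)]-h(x)$. With probability at least $0.6$, we have $H_u(x,\sigma_uZ-w)-h(x)\ge\Gamma_u(-w)$. Both events hold together with probability at least $0.4$, so
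$$\Gamma_u(w)+\Gamma_u(-w)\le0\qquad\text{for every }u\in\mathcal U. \tag{13}$$

**Step 4 (The linear term).** Let $m_u=-\Gamma_u(0)$, and let $g_u$ be a subgradient of $\Gamma_u$ at zero. These do not depend on $J$. By (9), $\Gamma_u\le0$ on the ball of radius $c_0\sqrt L/2$. Hence $m_u\ge0$ and $\|g_u\|\le Cm_u$.

It follows that at most $CT^2$ coordinates satisfy $T|g_{u,j}|/4>m_u$. Suppose $J$ is not one of them. Then (13) gives $\Gamma_u(\pm w)\le-\Gamma_u(\mp w)\le2m_u$. Convexity gives $\Gamma_u(bw)\le0$ for $|b|\le1/3$. In other words,
$$\mathbb P\{H_u(x,be_J+\sigma_uZ)\le h(x)\}\ge0.4\qquad\text{for }|b|\le T/12. \tag{14}$$

Cut $[1/4,3/4]$ into at most $a^{-2}$ intervals of length at most $a^2$. Call the first and last grid points of each interval *anchors*. Discarding a further event of probability $CT^2/(a^2p)=C\varepsilon$, we have (14) at every anchor.

**Step 5 (Amplification).** Fix $(x,J)$ outside the discarded events, and fix $\xi$ and $u\in\mathcal U$. Let $y$ be the mean of $W_u$, so that $\|10y\|\le T/12$.

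Apply Lemma A.1 between the two anchors of the interval containing $u$. It gives
$$\mathbb P\{H_u(x,10y+\bar\sigma Z)\le h(x)\}\ge0.4\ge\Phi(-0.3),$$
where $\bar\sigma$ is the linear interpolant of $\sigma$ between these anchors. Since $\sigma$ is $1.2$-Lipschitz on $[1/4,3/4]$, we have $|\bar\sigma-\sigma_u|\le1.2a^2$.

Put $\sigma'=(10\sigma_u-\bar\sigma)/9$. Then (9) gives, for small $\alpha$,
$$\mathbb P\{H_u(x,\sigma'Z)\le h(x)\}\ge1-\alpha^{0.9}\ge\Phi(1.3\sqrt L).$$
Now $(y,\sigma_u)=0.1(10y,\bar\sigma)+0.9(0,\sigma')$, and $0.1\bar\sigma/\sigma_u\le0.12$. A second application of Lemma A.1 yields
$$\mathbb P\{H_u(x,y+\sigma_uZ)\le h(x)\}\ge\Phi(0.88\cdot1.3\sqrt L-0.04)\ge\Phi(\sqrt L)\ge1-\sqrt\alpha.$$
A union bound over $\mathcal U$ costs $Q\sqrt\alpha\le\alpha^{1/6}$. Adding the discarded events proves (6). The last assertion of the theorem follows from (3). ∎

**Proof of Corollary 3.** Centering at a fixed vector preserves the form (4). Given the last $n$ observations, the overall mean is Gaussian with covariance $(\varsigma_0^2+1/n)I_p/4$, and its mean is half of their average.

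As $\varsigma_0\to\infty$, the overall mean can therefore be replaced by an independent Gaussian vector, at a cost in total variation that tends to zero. The same replacement works under both laws. Choose $\varsigma_0$ so that this cost is at most $\alpha/2$.

The output $\{n\}$ forces every gain within $(n,2n]$ to be nonpositive. The output $\{n,n+t\}$ forces the gain at $n+t$ to be positive. Theorem 2, with a random cost, now gives the claim. ∎

### C.1 Technical lemma

Let $f\le k$ be finite convex functions on $\mathbb R^p$. Fix $0<a\le1/2$ and $\beta=1/240$. Say that $x$ is *$q$-flat* if some affine $\ell\le f$ satisfies
$$\mathbb P\{(f-\ell)(x+Z)<q\}>1-\beta,\qquad\mathbb P\Big\{\max_{\|b\|\le1}(k-\ell)(x+aZ+b)<q\Big\}>1-\beta.$$
Let $q(x)$ be the infimum of such $q$. This function is finite and upper semicontinuous.

The next lemma says that, at a typical point, the curvature of $k$ along a typical coordinate is at most of order $q(x)/p$. It makes no assumption on growth or moments.

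**Lemma C.1 (Curvature).** *Let $X\sim N(0,\tau^2I_p)$ with $\tau^2\ge p$, and let $J$ be independent and uniform on $[p]$. For $0<T\le a\sqrt p$ and $\lambda>0$,*
$$\mathbb P\Big\{k(X+Te_J)+k(X-Te_J)-2k(X)>\frac{\lambda T^2q(X)}p\Big\}\le\frac C\lambda+\frac{CT}{a\sqrt p}.$$

*Proof.* Convolve $f$ and $k$ with a smooth symmetric probability kernel of shrinking compact support. This preserves convexity and their order, does not decrease $f$, and converges locally uniformly. The inequalities defining flatness are strict, so the upper limit of the smoothed $q(x)$ is at most $q(x)$. By Fatou's lemma, we may assume that $f$ and $k$ are smooth.

**Step 1 (The local scale persists along the segment).** Let $U,V$ be independent standard Gaussian vectors. Define two distribution functions:
$$R^1_x(q)=\mathbb P\{f(x+U)+f(x+V)-2f(x+(U+V)/2)\le2q\},$$
$$R^2_x(q)=\mathbb P\Big\{\max_{\|b\|\le1}(k-f)(x+aZ+b)\le q\Big\}.$$
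For $q>q(x)$, we have $R_x^1(q)\ge1-2\beta$ and $R_x^2(q)\ge1-\beta$. Let $\tilde q(x)$ be the smallest $q\ge0$ with $R^1_x(q)\ge1-3\beta$ and $R^2_x(q)\ge1-2\beta$.

Each function has the form $R_x(q)=\mathbb P\{Y(x+a'Z,Z')\le q\}$, with $a'\in\{1/\sqrt2,a\}$. Therefore
$$\nabla_xR_x(q)=\mathbb E[Z\mathbf 1\{Y\le q\}]/a'.$$
Let $\zeta$ be the randomized rank of $Y$. It is uniform on $[0,1]$, and $\{Y\le q\}=\{\zeta\le R_x(q)\}$ almost surely. For a dyadic interval $I$ of length $2^{-l}$, Hölder's inequality in each unit direction gives $\|\mathbb E[Z\mathbf 1\{\zeta\in I\}]\|\le2\cdot2^{-3l/4}$.

Every interval $[0,v)$ is a disjoint union of dyadic intervals, with at most one from each level $l\ge1$. Writing $g_j(x)=\sup_q|\partial_jR_x(q)|$, we obtain
$$\Big(\sum_jg_j(x)^2\Big)^{1/2}\le\frac1{a}\sum_{l\ge1}\Big(\sum_{|I|=2^{-l}}\|\mathbb E[Z\mathbf 1\{\zeta\in I\}]\|^2\Big)^{1/2}\le\frac Ca.$$

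For $|t|\le T\le\tau$, Cauchy–Schwarz gives $\mathbb Eg_j(X+te_j)\le(e\,\mathbb Eg_j(X)^2)^{1/2}$. Integrating over $t$ and averaging over $j$ gives
$$\mathbb E\sup_{|t|\le T}\sup_q|R_{X+te_J}(q)-R_X(q)|\le\frac{CT}{a\sqrt p}.$$
By Markov's inequality, except with probability $CT/(a\sqrt p)$,
$$\tilde q(X+te_J)\le q(X)\qquad\text{for all }|t|\le T. \tag{15}$$

**Step 2 (Self-correction).** Fix $x$ and $q>\tilde q(x)$. Let $\ell$ be the tangent to $f$ at $x$, and put $\phi(z)=(f-\ell)(x+z)$. This function is convex and nonnegative, and $\phi(0)=0$.

For $i$ modulo $8$, let $U_i=\cos(i\pi/4)U+\sin(i\pi/4)V$. The vectors $U_{i-1}$ and $U_{i+1}$ are independent standard Gaussians with midpoint $U_i/\sqrt2$. So, with probability at least $1-24\beta=0.9$,
$$\phi(U_{i-1})+\phi(U_{i+1})\le2q+2\phi(U_i/\sqrt2)\le2q+\sqrt2\,\phi(U_i)\qquad\text{for all }i.$$
Summing over $i$ gives $(2-\sqrt2)\sum_i\phi(U_i)\le16q$. Hence the closed convex set $A=\{\phi\le28q\}$ has Gaussian measure at least $0.9>\Phi(1)$. By separation, it contains the unit ball. Convexity then gives
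$$tz+b\in A\qquad\text{for }z\in A,\ 0\le t\le1/2,\ \|b\|\le1/2. \tag{16}$$

Since $0.8-4\beta>0$, there is a $z$ such that $\pm z\in A$ and $\max_{\|b\|\le1}(k-f)(x\pm az+b)\le q$. By (16), $(k-\ell)(x\pm az+b)\le29q$ for $\|b\|\le1/2$. Averaging over the two signs gives
$$(k-\ell)(x+b)\le29q\qquad\text{for }\|b\|\le1/2. \tag{17}$$

For arbitrary $x,y$ and $q>0$, let $D_q(x,y)$ be the supremum of the radii $r\in[0,1]$ for which some affine $\ell\le f$ satisfies both of the following:

* $k-\ell\le q$ on the open ball of radius $r$ around $x$;
* $f-\ell\le q$ on the open balls of radius $r$ around $2x-y$ and $2y-x$.

This function is nondecreasing in $q$ and $2$-Lipschitz in each of $x$ and $y$. Put $\chi_q=\min\{1,(4D_q-1)_+\}$. By (16) and (17), if $q>\tilde q(x)$, then $\chi_{29q}(x,x+z/4)=1$ whenever $\pm z\in A$. Therefore
$$\int_0^\infty\mathbb E\chi_q(x,x+Z/4)\,\frac{dq}{q^2}\ge\frac{0.8}{29\,\tilde q(x)}. \tag{18}$$

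**Step 3 (Integration by parts).** Define
$$N(x,y)=\|\nabla k(x)-\nabla f(x)\|+\|\nabla f(x)-\nabla f(y)\|+\langle\nabla f(x)-\nabla f(y),x-y\rangle.$$
All three terms are nonnegative.

Suppose $\chi_q(x,y)>0$, and choose $\ell$ as in the definition of $D_q$ with $r=1/4$. By convexity, $0\le f-\ell\le q$ also holds on the balls of radius $1/4$ around $x$ and $y$. Hence $\nabla k(x)$, $\nabla f(x)$ and $\nabla f(y)$ are all within $4q$ of $\nabla\ell$. Moreover,
$$\langle\nabla f(x)-\nabla\ell,x-y\rangle\le(f-\ell)(2x-y)\le q,$$
and the same holds with $x$ and $y$ exchanged. Thus $N(x,y)\le18q$.

Let $X'=X+Z/4$ and $v(x,y)=\nabla k(x)-\nabla f(y)$. The field $\chi_qv$ is bounded and locally Lipschitz in $x$. Its divergence is $\chi_q\operatorname{tr}\nabla^2k\ge0$ plus a bounded term. We may therefore integrate by parts in $x$ against the joint density of $(X,X')$:
$$\mathbb E[\chi_q\operatorname{tr}\nabla^2k(X)]=\mathbb E\big[-\langle v,\nabla_x\chi_q\rangle+\chi_q\langle v,\,X/\tau^2+16(X-X')\rangle\big].$$

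Let $\nu(x)$ be a unit vector parallel to $\nabla k(x)-\nabla f(x)$. We have $\|\nabla_x\chi_q\|\le8$, and this gradient vanishes almost everywhere on $\{\chi_q=0\}$. The right side is thus at most
$$C\,\mathbb E\Big[\mathbf 1\{N\le18q\}\,N\,\big(1+|\langle\nu(X),Z\rangle|+\|X\|/\tau^2\big)\Big].$$

Now integrate against $dq/q^2$. We have $\int_0^\infty\mathbf 1\{N\le18q\}N\,dq/q^2\le18$. Also, $Z$ is independent of $X$, and $\mathbb E\|X\|/\tau^2\le1$. Together with (18), and with the convention $0/0=0$, this gives
$$\mathbb E\,\frac{\operatorname{tr}\nabla^2k(X)}{\tilde q(X)}\le C. \tag{19}$$

**Step 4 (Conclusion).** Put
$$\mathcal I=\int_{-T}^T\frac{\partial_J^2k}{\tilde q}(X+te_J)\,dt,\qquad E=\{|X_J|\le\tau^2/T\}.$$
We have $\mathbb P(E^c)\le T/\tau\le T/(a\sqrt p)$. On $E$, the $N(0,\tau^2I_p)$ density at $X$ is at most $e^{3/2}$ times its value at $X+te_J$, for all $|t|\le T$. A change of variables and (19) give $\mathbb E[\mathcal I\mathbf 1_E]\le CT/p$. Hence $\mathbb P(\mathcal I>\lambda T/p,\,E)\le C/\lambda$.

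Finally, when (15) holds and $\mathcal I\le\lambda T/p$, the second difference equals
$$\int_{-T}^T(T-|t|)\,\partial_J^2k(X+te_J)\,dt\le Tq(X)\,\mathcal I\le\lambda T^2q(X)/p.\qquad∎$$

## D Upper bounds

**Proof of Proposition 4.** Write $\epsilon_i=X_i-\mu_i$ and $b(I)=\sum_{i\in I}\|\mu_i-\bar\mu_I\|^2$. If $I$ contains at least $r$ observations on each side of $\eta$, then $b(I)\ge r\kappa^2/2$.

**(a)** Before rounding,
$$F(I)-\sum_{i\in I}\|\epsilon_i\|^2=b(I)+2N_I-|I|\,\|\bar\epsilon_I\|^2,$$
where $N_I\sim N(0,b(I))$ and $|I|\|\bar\epsilon_I\|^2\sim\chi_p^2$. There are at most $(Q+2)^2$ grid segments. By the Gaussian and chi-squared tail bounds, with probability at least $1-\alpha$, all of them satisfy
$$b(I)/2+5\lambda\le F(I)+\gamma-\sum_{i\in I}\|\epsilon_i\|^2\le3b(I)/2+7\lambda.$$
The constant in $\lambda$ absorbs the rounding. The subtracted noise terms have the same total for every partition, so we omit them.

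If there is no change, one segment costs at most $7\lambda$, while two or more cost at least $10\lambda$. So the output is empty.

If there is a change, the true partition costs at most $14\lambda$. The minimizer therefore has at most two segments, and $\sum_Ib(I)\le18\lambda$. Let $r$ be the distance from $\eta$ to $\widehat{\mathcal P}\cup\{0,n\}$. Then $r\kappa^2/2\le18\lambda$. Since $36\lambda/\kappa^2<\Delta$, the nearest point is an estimated change point.

**(b)** In coordinate $j$, the sum of squares equals $b_j(I)+2N_{I,j}+\chi^2_{|I|-1}$. Here $b_j(I)$ is that coordinate's contribution to $b(I)$, and $N_{I,j}\sim N(0,b_j(I))$. With probability at least $1-\alpha$, for all grid segments and all coordinates, this sum lies between $|I|+b_j(I)/2-z$ and $|I|+3b_j(I)/2+z$.

On this event, $F(I)=0$ on every segment without a change. Also $F(I)=2$ on every grid segment that straddles $\eta$, since there $b(I)\ge g\kappa^2/2>4z$.

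If there is no change, the empty set is therefore the unique minimizer. If there is a change, $\{\eta\}$ has objective value $2$, and every other partition has value at least $3$. ∎
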